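# Exact minimax risk in additive regression for repeated measures with many covariates and log-concave errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately a component of an additive model can be estimated from repeated measures on $n$ subjects when the number $D$ of covariates grows. The error vector may have any known log-concave density, even one with infinite Fisher information. The components lie in a Sobolev ball of order $s>1/2$. Different covariates are independent, but each may be dependent across visits, with a known density that has uniform marginals and is bounded away from zero and infinity. For $n^{2/(2s+3)}\ll D\lesssim n^{2s/(2s+1)}$ we obtain the minimax risk with its exact constant. It is Pinsker's risk, evaluated at the Fisher information of the error law convolved with a normal law whose variance is the total minimax risk itself. A cross-fitted backfitting estimator attains it. For errors uniform on a smooth convex body or a polytope, and $D$ in this range but of smaller order than its upper end, the risk is an explicit multiple of $(D^{1/2}/n)^{2s/(s+1)}$. With finite Fisher information, the oracle property holds if and only if $D=o(n^{2s/(2s+1)})$. With independent uniform errors it fails whenever $D\to\infty$.

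*Some key words:* Additive model; Fisher information; Nonregular error; Oracle property; Pinsker constant; Repeated measure.

## 1. INTRODUCTION

We study the limits of estimation in the additive model

$$Y_{ij}=\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,J),\tag{1}$$

where $i$ indexes subjects and $j$ visits. The entries of $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{iJ})^{\mathrm T}$ may be dependent, with covariance matrix $\Sigma$.

For one covariate, Wang (2003) showed how a kernel estimator can exploit $\Sigma$, and Lin & Carroll (2006) treated general smooth likelihoods. Carroll et al. (2009) handled any fixed $D$ by extending the smooth backfitting of Mammen et al. (1999). They reached two conclusions. First, each component is estimated as well as if the others were known, which is the oracle property. Second, for uniform covariates the effective sample size is $n\operatorname{tr}(\Sigma^{-1})$. This leaves open how many covariates can be added at no cost, what the cost is thereafter, and whether $\Sigma$ captures the value of the dependence.

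Work on independent observations has mainly sought conditions under which there is no cost. Horowitz et al. (2006) obtained the oracle minimax constant for fixed $D$, and Wahl (2014) gave oracle bounds for growing $D$. With normal errors, Jirak et al. (2026) proved asymptotic equivalence to white noise for moderately growing $D$, and Ferrere et al. (2026) found minimax rates when $D\log n=o(n^{2s/(2s+1)})$. These papers allow dependence between different covariates, which we do not. For a single covariate, error densities with a jump are known to give faster rates (Jirak et al., 2014). We know of no earlier exact minimax constant for integrated squared error with such errors.

We answer the three questions through one equation. Let $\mathcal P(x)$ be the risk of Pinsker (1980) at effective sample size $x$. Let $\mathcal J(r)$ be the trace of the Fisher information matrix for location of $\epsilon_i+N(0,rI)$. Under the design, smoothness and log-concavity assumptions of § 2.1, and for $n^{2/(2s+3)}\ll D\lesssim n^{2s/(2s+1)}$, the minimax risk of a component is asymptotic to $r_n/D$, where

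$$r_n=D\,\mathcal P\{n\mathcal J(r_n)\}.\tag{2}$$

Informally, the estimation errors of the other components add up to normal noise of variance $r_n$, which blurs the error density. A smooth density is unaffected until $r_n$ is of order one. A density with an edge is affected at once, and the blurring makes the problem regular enough to have a Pinsker constant.

Equations involving smoothed Fisher information are known in linear regression with dimension proportional to sample size. See Bean et al. (2013), Donoho & Montanari (2016) and Advani & Ganguli (2016) for M-estimators, and Barbier et al. (2019) for Bayes risks under designs with independent entries. That work suggests the form of (2), but does not cover it. Here the supremum is over a function class, and the regressors are dependent basis functions. Most importantly, when $r_n\to0$ the ratio of effective dimension to sample size vanishes while $\mathcal J(r_n)$ may diverge, so every approximation must have small relative error.

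## 2. ESTIMATOR

### 2.1. Notation and assumptions

Let $\varphi_{2k-1}(x)=2^{1/2}\cos(2\pi kx)$ and $\varphi_{2k}(x)=2^{1/2}\sin(2\pi kx)$. We identify a centred function with its coefficients in this basis, and say that it has degree at most $N$ if those with $k>N$ vanish. Put $X_{id}=(X_{id1},\dots,X_{idJ})^{\mathrm T}$. Only $D$ varies with $n$.

*Assumption* 1. The vectors $X_{id}$ are independent over $i$ and $d$. They have a common known density $p$ on $[0,1]^J$, which is bounded away from zero and infinity and has uniform marginals.

*Assumption* 2. The vectors $\epsilon_i$ are independent of each other and of the covariates, with a common known log-concave density $f$ on $\mathbb R^J$.

*Assumption* 3. Each $m_d=\sum_k\theta_{dk}\varphi_k$ belongs to $\mathcal W=\{\theta:\sum_k k^{2s}\theta_k^2\le L\}$, where $s>1/2$ and $L>0$ are known.

For functions, $\|\cdot\|$ is the $L_2[0,1]$ norm, and $\|e\|^2=\sum_d\|e_d\|^2$ for $e=(e_1,\dots,e_D)$. Functions act on vectors entrywise, and $e(X_i)=\sum_d e_d(X_{id})$. The minimax risk is

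$$\mathcal R_n(D)=\inf_{\hat m_1}\sup_{m\in\mathcal W^D}E\|\hat m_1-m_1\|^2 .$$

The oracle risk is $\mathcal R_n(1)$. Since extra covariates with zero effect can be simulated, $\mathcal R_n(D)$ is nondecreasing in $D$.

Let $C_{jj'}$ have entries $E\{\varphi_k(X_{idj})\varphi_{k'}(X_{idj'})\}$. Then $\Gamma(e)=\operatorname{cov}\{e(X_i)\}$ has entries $\sum_d\langle e_d,C_{jj'}e_d\rangle$. Put $a=2s/(2s+1)$ and

$$K(x)=\{(s+1)(2s+1)Lx/s\}^{1/(2s+1)},\qquad \mathcal P(x)=\frac{sK(x)}{(s+1)x}=\mathcal P(1)x^{-a}.$$

Pinsker's weights $\lambda_k=[1-\{k/K(x)\}^s]_+$ satisfy, as $x\to\infty$,

$$\sum_k\lambda_k\sim x\mathcal P(x),\qquad \sum_k\lambda_k^2\sim ax\mathcal P(x),\qquad LK(x)^{-2s}=(1-a)\mathcal P(x).\tag{3}$$

The letter $G$ denotes standard normal vectors independent of everything else. Let $f_r$ be the density of $\epsilon+r^{1/2}G$, and define

$$\mathrm{FI}(q)=\int|\nabla q|^2/q,\qquad \mathcal J(r)=\mathrm{FI}(f_r),\qquad \iota(r)=r\mathcal J(r).$$

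The limit $\mathcal J(0)\le\infty$ is the Fisher information of $f$. Appendix A.1 shows that (2) has a unique positive solution. Write

$$R=r_n/D,\qquad n_*=n\mathcal J(r_n),\qquad K=K(n_*).$$

### 2.2. The backfitting step

Fix $\delta\in(0,1/8)$ and $M^2=4(J+2)/\delta$. For a level $r>0$, let $g$ be the density of $r^{-1/2}\epsilon+G$, and put $\psi=-\nabla\log g$. Define the truncated score $\tilde\psi=\chi(|\psi|)\psi$, where $\chi$ equals one on $[0,M/2]$, vanishes on $[M,\infty)$ and is linear in between. Let $B=\int\tilde\psi\psi^{\mathrm T}g$.

Let $Z_{id}$ be the $J\times N$ matrix with entries $\varphi_k(X_{idj})$, and put $\mathcal B=E(Z_{id}^{\mathrm T}BZ_{id})$. Up to scale, this is a series version of the within-covariate operator inverted by Carroll et al. (2009, § 2.3), with $B$ in place of $\Sigma^{-1}$.

A step takes a current fit $\bar m$, a set $F$ of subjects and a matrix $0\preceq U\preceq I$. It updates the first $N$ coefficients of every component by

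$$\tilde\theta_d=\bar\theta_d+\frac{r^{1/2}}{|F|}\mathcal B^{-1}\sum_{i\in F}Z_{id}^{\mathrm T}w_i,\qquad w_i=\tilde\psi\left\{\frac{Y_i-\bar m(X_i)}{r^{1/2}}+\delta^{1/2}G_i+U^{1/2}G_i'\right\}.\tag{4}$$

The artificial noise raises the contamination of the residuals to the level for which the score is designed.

### 2.3. Implementation

*Step* 1. Use at most $\delta n$ subjects to compute the pilot $m^0$ of Appendix A.3, which repeats (4) at decreasing levels. Let $C_0$ be the constant given there.

*Step* 2. Put $\rho_\infty=(1-4\delta)^{-2/(1-a)}$, $\rho_0=\max(2JC_0,\rho_\infty)$ and $\rho_{t+1}=(1-4\delta)^{-2}\rho_t^a$. Choose $T\ge1$ with $\rho_T\le\rho_\infty+\delta$, and an integer $Q\ge T/\delta$. From the unused subjects form $Q$ folds of size $\lfloor(1-2\delta)n/Q\rfloor$, and $2^{Q+1}$ tuning batches of size $\lfloor\delta n/2^{Q+1}\rfloor$. A set $A$ of folds has depth $t$ if it contains $Q-T+t$ folds. At depth zero, set $\hat m^A=m^0$.

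*Step* 3. Given $\hat m^A$ at depth $t<T$, apply (4) to two fresh tuning batches, with $r=K^{1/4}r_n$, $N=\lceil K^{5/4}\rceil$ and $U=(1-\delta)I$. Call the two increments $\hat e'$ and $\hat e''$. Let $\hat\Gamma^A$ be the symmetrization of the matrix with entries $\sum_d\langle\hat e_d',C_{jj'}\hat e_d''\rangle$. Let $U^A$ be $(1-\delta)I-\hat\Gamma^A/(\rho_tr_n)$, with eigenvalues clipped to $[0,1]$.

*Step* 4. For $A$ at depth $t+1$, apply (4) to each fold $F\in A$, with $\bar m=\hat m^{A\setminus F}$, $U=U^{A\setminus F}$, $r=\rho_tr_n$ and $N=\lfloor K\rfloor$. Average over $F$. Multiply the coefficients with $k>K^{1/2}$ by Pinsker's weights for $x_t=(1-4\delta)n_*/\rho_t$. Project the $d$th component onto the ball of radius $2(\rho_0R)^{1/2}$ about $m_d^0$. This defines $\hat m^A$.

*Step* 5. Repeat Steps 3 and 4 up to depth $T$. Project each component of the final fit onto $\mathcal W$ to obtain $\hat m$.

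## 3. ASYMPTOTIC PROPERTIES

### 3.1. Main results

THEOREM 1 (Exact minimax risk). *Suppose that Assumptions 1–3 hold, $D=O(n^a)$ and $K=o(D)$. The last condition holds for every $f$ if $D/n^{2/(2s+3)}\to\infty$. Then*

$$\mathcal R_n(D)\sim r_n/D,\qquad \inf_{\tilde m}\sup_{m\in\mathcal W^D}E\|\tilde m-m\|^2\sim r_n .$$

*If $\delta\to0$ slowly enough, the estimator of § 2.3 attains both risks, and*

$$\sup_{m\in\mathcal W^D}\max_d E\left(\|\hat m_d-m_d\|^2/R-1\right)_+\to0.\tag{5}$$

The lower bound survives, up to a constant, however slowly $D$ grows.

THEOREM 2 (Slowly growing dimension). *Under Assumptions 1–3, if $D\to\infty$ and $D=O(n^a)$, then*

$$\liminf_{n\to\infty}\ D\,\mathcal R_n(D)/r_n\ge1/(2s+1).$$

*Remark* 1. The risk in Theorem 1 does not depend on $p$. Dependence of a covariate across visits has no first-order effect, even when the oracle property fails.

*Remark* 2. For normal errors, $\mathcal J(r)=\operatorname{tr}\{(\Sigma+rI)^{-1}\}$, and $r=0$ gives the effective sample size of Carroll et al. (2009). By the Cramér–Rao inequality, normal errors are least favourable among log-concave errors with covariance $\Sigma$.

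*Remark* 3. The condition $K=o(D)$ makes each component's error uniformly small relative to $r_n^{1/2}$. When it fails and $\mathcal J(0)=\infty$, we do not obtain the exact constant. Nor do we treat an unknown error density, or covariates that are tied across visits.

### 3.2. The oracle property

COROLLARY 1 (Regular errors). *Under Assumptions 1–3, suppose that $\mathcal J(0)<\infty$. Then $\mathcal R_n(1)\sim\mathcal P\{n\mathcal J(0)\}$, and $\mathcal R_n(D)\sim\mathcal R_n(1)$ if and only if $D=o(n^a)$. If $D/n^a\to c\in(0,\infty)$, then*

$$\mathcal R_n(D)/\mathcal R_n(1)\to\{\mathcal J(0)/\mathcal J(r)\}^a>1,\qquad\text{where } r\mathcal J(r)^a=c\,\mathcal P(1).$$

Let $\Phi$ be the standard normal distribution function, and put $c_0=-\int\Phi\log\Phi\approx0.903$.

COROLLARY 2 (Uniform errors). *Under Assumptions 1–3, let $\epsilon_i$ be uniform on a convex body that is a polytope or has a twice continuously differentiable boundary. Let $\sigma$ be its ratio of surface area to volume.*

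(i) *If $n^{2/(2s+3)}\ll D\ll n^a$, then*

$$\mathcal R_n(D)\sim\{(2s+1)L\}^{1/(s+1)}\left\{\frac{sD^{1/2}}{(s+1)c_0\sigma n}\right\}^{2s/(s+1)}.$$

(ii) *If the body is $[-1,1]^J$, $D\to\infty$ and $D=o(n^a)$, then $\mathcal R_n(D)/\mathcal R_n(1)\ge cD^{s/(s+1)}$ eventually, for some $c>0$. Hence this ratio diverges whenever $D\to\infty$.*

## 4. EXAMPLE

Suppose that $J\ge4$ and that $\epsilon_i$ is uniform on a ball centred at zero. The errors are uncorrelated with equal variances, so generalized least squares reduces to working independence. Each marginal error density has finite Fisher information. By Corollary 1, no analysis of a single visit can improve on the rate $n^{-a}$. Neither can any estimator linear in the responses, since its risk is the same as under normal errors.

Corollary 2 shows that the joint law does improve the rate. For $s=2$ and $n^{2/7}\ll D\ll n^{4/5}$, the minimax risk has order $D^{2/3}n^{-4/3}$ rather than $n^{-4/5}$. Dependence that is invisible in $\Sigma$ is thus worth a power of $n$, and the gain shrinks as covariates are added.

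## APPENDIX

The constants $c$ and $C$ may change from line to line. We write ent for differential entropy, MI for mutual information and $\gamma_u$ for the $N(0,uI)$ density.

### A.1. Smoothed Fisher information

Log-concavity is preserved by marginalization and convolution (Prékopa, 1973). Let $W$ have a log-concave density, and let $q$ be the density of $W+N(0,V+tV')$, with $V\succ0$ and $V'$ symmetric. Put $H_q=-\nabla^2\log q$. De Bruijn's identity and its derivative (Payaró & Palomar, 2009) are

$$\frac{d}{dt}\mathrm{ent}(q)=\tfrac12E\operatorname{tr}(V'H_q),\qquad \frac{d^2}{dt^2}\mathrm{ent}(q)=-\tfrac12E\operatorname{tr}(V'H_qV'H_q).\tag{A1}$$

Since $H_q\succeq0$, the entropy of $W+N(0,V)$ is nondecreasing and concave in $V$.

LEMMA A1. (i) *The matrix $H=\nabla\psi$ satisfies $0\preceq H\preceq I$. Under $g$, $E|\psi|^2=E\operatorname{tr}H=\iota(r)$ and $E|\psi|^4\le(J+2)\iota(r)$.*

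(ii) *The function $\mathcal J$ is strictly decreasing, and $\iota$ is nondecreasing and at most $J$.*

(iii) *For each $r_0$, $\mathcal J(ur)\le Cu^{-1/2}\mathcal J(r)$ for all $u\le1$ and $r\le r_0$.*

*Proof.* Log-concavity gives $H\succeq0$, and $H=I-\operatorname{cov}(G\mid r^{-1/2}\epsilon+G)\preceq I$. Integration by parts gives $E|\psi|^2=E\operatorname{tr}H$ and $E|\psi|^4=E(|\psi|^2\operatorname{tr}H+2\psi^{\mathrm T}H\psi)$. This proves (i). By (A1), $\mathcal J'(r)=-r^{-2}E\operatorname{tr}H^2$, so $r\iota'(r)=E\operatorname{tr}(H-H^2)\ge0$. This proves (ii).

For (iii), define

$$h(z)=\int\{f^{1/2}(y)-f^{1/2}(y-z)\}^2dy=2\{1-e^{-\beta(z)}\},\qquad\omega(r)=\sup_{|z|^2\le r}h(z).$$

By Prékopa's theorem $\beta$ is convex. Also $\beta(0)=0$, and $\beta\le h\le2\beta$ near zero. Hence $\omega(ur)\le2u^{1/2}\omega(r)$ for $u\le1$ and small $r$.

Next, $2r^{1/2}\nabla f_r(y)=E[G\{f(y+r^{1/2}G)-f(y-r^{1/2}G)\}]$. Factor the difference into the sum and difference of square roots. The Cauchy–Schwarz inequality, and then the triangle inequality for $h^{1/2}$, give

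$$\iota(r)\le E\{|G|^2h(2r^{1/2}G)\}\le C\omega(r).$$

Let $\Psi(r)=\mathrm{ent}(f_r)-\mathrm{ent}(f)=\frac12\int_0^r\mathcal J$, so that $\Psi\ge\iota/2$. Since $-\log f_r$ is convex, Jensen's inequality gives

$$\int(f^{1/2}-f_r^{1/2})^2\le\int f\log(f/f_r)\le\Psi(r).$$

Shifting $f_r^{1/2}$ by $z$ changes it by at most $|z|^2\mathcal J(r)/4$ in squared $L_2$ norm. Thus $\omega(r)\le C\Psi(r)$. It follows that, for small $r$,

$$\Psi(ur)=\tfrac12\int_0^u\iota(vr)\,dv/v\le Cu^{1/2}\Psi(r).$$

By (ii), $\Psi(r)\le\Psi(ur)+\frac12\iota(r)\log(1/u)$. Taking $u$ to be a small constant yields $\Psi(r)\le C\iota(r)$. Therefore $\iota(ur)\le2\Psi(ur)\le Cu^{1/2}\iota(r)$. Monotonicity of $\iota$ extends this to all $r\le r_0$. ∎

Equation (2) reads $r^{1-a}\iota(r)^a=\mathcal P(1)Dn^{-a}$. Its left side increases strictly from zero to infinity. So $r_n$ exists, is unique, and is bounded when $D=O(n^a)$. In that case $c\le\mathcal J(r_n)\le Cr_n^{-1/2}$, and

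$$R\asymp K/n_*\asymp K^{-2s},\quad n\iota(r_n)\asymp DK,\quad cn^{1/(2s+1)}\le K\le C(n/D^{1/2})^{1/(s+1)}.\tag{A2}$$

The last bound gives the sufficient condition in Theorem 1.

### A.2. Analysis of one step

Write $\iota=\iota(r)$ and $b=\operatorname{tr}B$. Integration by parts and Lemma A1(i) give

$$B=\int(\nabla\tilde\psi)g\succeq\int\tilde\psi\tilde\psi^{\mathrm T}g,\qquad(1-\delta)\iota\le b\le\iota .$$

If $p\equiv1$ then $\mathcal B=bI$, so Assumption 1 gives $cbI\preceq\mathcal B\preceq CbI$. For $j\ne j'$ the operator $C_{jj'}$ is Hilbert–Schmidt. Hence $\mathcal B/b-I$ and $b\mathcal B^{-1}-I$ have bounded Hilbert–Schmidt norms. Moreover $\varsigma_N\to0$, where $\varsigma_N$ is the largest norm of these $C_{jj'}$ restricted to coefficients $k>N$.

LEMMA A2. *Fix $U$ and $e=m-\bar m$, with $\|e\|^2\le C_1r$ and $\max_d\|e_d\|_\infty\le\kappa r^{1/2}$, where $\kappa\le1$. Put*

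$$\mu=\kappa+\|U+\Gamma(e)/r-(1-\delta)I\|.$$

*The following hold with constants depending only on $C_1,\delta,J$ and $p$.*

(i) *The bias of $\tilde\theta_d$ for $(\theta_{dk})_{k\le N}$ has norm at most $C(\mu+\varsigma_N)\|e_d\|$.*

(ii) *We have $\operatorname{cov}(\tilde\theta_d)\preceq Cr(|F|\iota)^{-1}I$. Each subject contributes to $\tilde\theta_d$ a vector of norm at most $C(rN)^{1/2}/(|F|\iota)$.*

(iii) *We have $\|E(w_iw_i^{\mathrm T})-\int\tilde\psi\tilde\psi^{\mathrm T}g\|\le C\mu\iota$.*

(iv) *If $w_i'$ is computed from another such pair $(e',U')$, with the same artificial noise, then*

$$E|w_i-w_i'|^2\le C\iota\{r^{-1/2}\|e-e'\|+\|U^{1/2}-(U')^{1/2}\|\}.$$

*Proof.* Let $h$ be $\|\nabla\tilde\psi\|^2$, or an entry of $\nabla\tilde\psi$ or of $\tilde\psi\tilde\psi^{\mathrm T}$. It vanishes where $|\psi|>M$. Since $\|\nabla\tilde\psi\|\le3\|H\|$, Lemma A1 gives $\int|h|g\le C\iota$.

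Put $\bar h(z)=Eh(r^{-1/2}\epsilon+\delta^{1/2}G+z)$. The density $\gamma_\delta$ and its first three derivatives are bounded by $C\gamma_1$. Log-concavity gives $g(y-z)\le g(y)\exp\{\psi(y)^{\mathrm T}z\}$. Hence

$$\|\nabla^k\bar h(z)\|\le C\int|h(y)|g(y-z)\,dy\le C\iota e^{M|z|}\qquad(k=0,\dots,3).\tag{A3}$$

Let $\Delta=U^{1/2}G'+r^{-1/2}e(X_i)$. Its terms $r^{-1/2}e_d(X_{id})$ are independent, centred and bounded by $J^{1/2}\kappa$, with bounded total variance. So each exponential moment of $|\Delta|$ is bounded. This remains true if some terms are deleted, or replaced by normal vectors with the same covariance.

Replace the terms one at a time in this way. By Taylor's theorem and (A3), the total change in $E\bar h(\Delta)$ is at most $C\iota\kappa$. Interpolating between the resulting covariance and $(1-\delta)I$ then gives

$$\left|E\bar h(\Delta)-\int hg\right|\le C\mu\iota.\tag{A4}$$

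This proves (iii). The bound (A4) also holds if the $d$th term is replaced by a fixed $z$ with $|z|\le J^{1/2}\kappa$.

Write $E(w_i\mid X_{id})=F_d\{r^{-1/2}e_d(X_{id})\}$. We have just shown that $\|\nabla F_d(z)-B\|\le C\mu\iota$ for such $z$. Since $E(Z_{id})=0$,

$$\left|r^{1/2}E(Z_{id}^{\mathrm T}w_i)-E\{Z_{id}^{\mathrm T}Be_d(X_{id})\}\right|\le C\mu\iota\|e_d\|.$$

The last expectation differs from $\mathcal B(e_{dk})_{k\le N}$ by at most $C\iota\varsigma_N\|e_d\|$, which proves (i).

Part (ii) follows from $E(|w_i|^2\mid X_{id})\le C\iota$, $|w_i|\le M$ and $|\varphi_k|\le2^{1/2}$. For (iv), integrate $\nabla\tilde\psi$ along the segment between the two arguments. By (A3),

$$E|w_i-w_i'|^2\le C\iota E\{|\Delta-\Delta'|^2e^{M(|\Delta|+|\Delta'|)}\}\le C\iota(E|\Delta-\Delta'|^2)^{1/2}.\qquad∎$$

If $\bar m_d$ has degree at most $K$, the Cauchy–Schwarz inequality and $s>1/2$ give

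$$\|e_d\|_\infty^2\le CK(\|e_d\|^2+R).\tag{A5}$$

### A.3. The pilot estimator

LEMMA A3. *Under the conditions of Theorem 1, for fixed $\delta$ there are a constant $C_0$ and an estimator $m^0$ of degree at most $K$, using at most $\delta n$ subjects, such that $\max_d\|m_d^0-m_d\|^2\le C_0R$ except with probability smaller than any power of $n^{-1}$, uniformly in $m$.*

*Proof.* Put $R_t=2^tC_0R$, and let $t_0$ be the first $t$ with $R_t\ge L$. Start from the zero fit. For $t=t_0,\dots,1$, replace the fit by the output of (4) on $n_t$ fresh subjects, with

$$r=DR_t/\eta,\quad U=(1-\delta)I,\quad N=\lceil\varepsilon K2^{-t/(4s)}\rceil,\quad n_t=\lfloor c\delta n2^{-t/(4s)}\rfloor .$$

Here $c$ ensures that $\sum n_t\le\delta n$. The constants $\eta,\varepsilon<1$ and $C_0\ge1$ are chosen below, in that order. Since $2^{t_0}\le CK^{2s}$ and $r\ge r_n$, (A2) shows that $N$ and $n_t\iota(r)$ are at least of order $K^{1/2}$.

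Suppose that $\max_d\|e_d\|^2\le R_t$ before stage $t$, as holds at $t=t_0$. By (A5), we may take $\kappa^2\le CK/D\to0$, so $\mu\le J\eta+o(1)$. For small $\eta$, Lemma A2(i) with $C_1=1$ bounds the bias by $R_t^{1/2}/4$.

We use the following consequence of Talagrand's inequality (Bousquet, 2002). Consider a sum of independent, identically distributed, centred vectors in $\mathbb R^N$, each of norm at most $\beta$, whose covariance is at most $vI$. With probability at least $1-e^{-x}$, the sum has norm at most $C[\{v(N+x)\}^{1/2}+\beta x]$.

Take $x=\log^2n$ and use Lemma A2(ii). The squared stochastic error is then at most

$$CNr/\{n_t\iota(r_n)\}\le C\varepsilon R_t/(\delta\eta),$$

which is at most $R_t/16$ for small $\varepsilon$. The omitted coefficients contribute at most $LN^{-2s}\le R_t/4$ for large $C_0$. So the new squared error is at most $R_{t-1}$. A union bound over $d$ and $t$ completes the proof. ∎

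### A.4. Proof of the upper bound

Fix $\delta$, and condition on a pilot satisfying the bound of Lemma A3. Put $e^A=m-\hat m^A$. The projection in Step 4 ensures that $\|e_d^A\|^2\le9\rho_0R$. All fits have degree at most $K$, so (A5) shows that Lemma A2 applies with $\kappa\to0$. The estimates below are uniform in $m$, $d$ and the pilot.

First consider Step 3, conditionally on $\hat m^A$. There $\mu\to0$. By Lemma A2, $\hat e_d'$ and $\hat e_d''$ are independent, with means $e_d^A+o(R^{1/2})$ and covariances at most $CRK^{-3/4}I$. Hence $\langle\hat e_d',C_{jj'}\hat e_d''\rangle$ has bias $o(R)$ and variance $O(R^2K^{-1/4})$. Summing over $d$,

$$\hat\Gamma^A=\Gamma(e^A)+o_p(r_n).\tag{A6}$$

To control the dependence between folds, we use a version of the leave-one-predictor-out device of El Karoui et al. (2013). For each $d$, define an auxiliary run of Steps 2–4, marked by $[d]$. In it, the $d$th component of every fit is set to $m_d$, and $\hat\Gamma^A$ is replaced by $\Gamma(e^{A[d]})$. The data and artificial noise are unchanged. The scores of this run are jointly independent of all the vectors $X_{id}$ in the folds.

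We prove by induction on the depth $t$ that

$$\operatorname{pr}\{\Gamma(e^A)\preceq(1-2\delta)\rho_tr_nI\}\to1,\qquad E\|e^A-e^{A[d]}\|^2=o(r_n).\tag{A7}$$

At depth zero, these follow from the choice of $\rho_0$ and from $D\to\infty$.

Assume (A7) at depth $t$. Let $A$ have depth $t+1$, and write $r=\rho_tr_n$ and $\iota=\iota(r)$. For $F\in A$, the inputs to (4) are independent of fold $F$ in both runs. By (A6) and (A7), $\mu$ is bounded and $o_p(1)$ in both runs. So the conditional bias of every updated component has mean square $o(R)$.

The two matrices $U$ differ by $o_p(1)$, so Lemma A2(iv) gives $E|w_i-w_i^{[d]}|^2=o(\iota)$. Thus, for every $d'$, the sum

$$r^{1/2}|F|^{-1}\mathcal B^{-1}\sum_{i\in F}Z_{id'}^{\mathrm T}(w_i-w_i^{[d]}),$$

centred given the inputs, has mean square $o\{rK/(n\iota)\}=o(R)$. Averaging, weighting and projection are contractions. Summing over $d'\ne d$ therefore proves the second part of (A7).

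Now take $d'=d$, and let $n_A$ be the number of subjects in $A$. Up to a remainder of mean square $o(R)$, the averaged coefficients equal $(\theta_{dk})_{k\le K}+V_d$, where

$$V_d=r^{1/2}n_A^{-1}\mathcal B^{-1}\sum_{F\in A}\sum_{i\in F}Z_{id}^{\mathrm T}w_i^{[d]}.$$

Given all the auxiliary scores, $V_d$ is a sum of independent centred vectors $\zeta_i$.

Since $n\iota\to\infty$, Lemma A2(iii) and Chebyshev's inequality within each fold give $n_A^{-1}\sum_i w_i^{[d]}w_i^{[d]\mathrm T}\preceq B+o_p(\iota)I$. Also $n_Ab/r\ge x_t$, because $n_A\ge(1-3\delta)n$ and $\iota\ge\iota(r_n)$. So the conditional covariance $S$ of $V_d$ satisfies

$$S\preceq\{1+o_p(1)\}x_t^{-1}b\mathcal B^{-1}.$$

Let $\lambda$ denote the weights in Step 4. The conditional mean of $\|(1-\lambda)\theta_d-\lambda V_d\|^2$ is at most

$$LK(x_t)^{-2s}+\{1+o_p(1)\}x_t^{-1}\Big\{\sum_k\lambda_k^2+O(K^{1/2})\Big\}=\mathcal P(x_t)+o_p(R),$$

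by (3). Its conditional variance is at most

$$C\Big(R\|S\|+\operatorname{tr}S^2+\sum_iE|\zeta_i|^4\Big)=O_p\{R^2/K+R^2/(n\iota)\}=o_p(R^2).$$

Now $\mathcal P(x_t)\le(1-4\delta)\rho_{t+1}R$. Hence the projection of component $d$ is inactive with probability tending to one, and

$$\|e_d^A\|^2\le(1-4\delta)\rho_{t+1}R+o_p(R).\tag{A8}$$

Because $\lambda_k=1$ for $k\le K^{1/2}$, these coefficients contribute $o_p(R)$ to $\|e_d^A\|^2$. Since $\varsigma_{K^{1/2}}\to0$, it follows that $\langle e_d^A,C_{jj'}e_d^A\rangle=o_p(R)$ for $j\ne j'$. All these quantities are bounded by $CR$, so the remainders vanish in mean and may be summed over $d$. This proves the first part of (A7).

At depth $T$, (A8) and boundedness give $E(\|\hat m_d-m_d\|^2/R-\rho_T)_+\to0$. Failure of the pilot is negligible, since the final loss is at most $4L$. As $\rho_T\to1$ when $\delta\to0$, (5) follows. ∎

### A.5. The prior and its predictive distribution

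Now assume only that $D\to\infty$ and $D=O(n^a)$. Let $\delta$ be a new small constant, put $\iota=\iota(r_n)$, and let $\lambda_k$ be Pinsker's weights for $n_*$. Draw the coefficients independently as

$$\theta_{dk}\sim N(0,v_k),\qquad v_k=\frac{(1-\delta)\lambda_k}{n_*(1-\lambda_k)}\qquad(\delta K<k<K),$$

and set the others to zero. Sums over $k$ are henceforth over this range.

By (3), $\sum k^{2s}v_k\le\{1-\delta+o(1)\}L$, and each term is $O(1/K)$. So $m\notin\mathcal W^D$ with probability at most $De^{-cK}$. For estimators with values in $\mathcal W$, this event contributes $o(R)$ to the Bayes risk of a component. It therefore suffices to bound the Bayes risk from below.

Consider the posterior from any data set in a model with at most $D$ components. Let $\bar m$ be its mean and $\xi r_n$ its total variance. For fresh covariates $X$, let $\nu_X$ be the posterior law of $r_n^{-1/2}(m-\bar m)(X)$ given $X$. Let $f_*$ be the density of $r_n^{-1/2}\epsilon$.

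LEMMA A4. *For each $u\in(0,1]$, uniformly in the data,*

$$E_X\,\mathrm{FI}(f_**\nu_X*\gamma_u)\le r_n\mathcal J\{(\xi+u)r_n\}+o(\iota).$$

*Proof.* We first prove a conditional central limit theorem by the two-copy method of Diaconis & Freedman (1984). The posterior is the normal prior multiplied by a log-concave function. The inequality of Brascamp & Lieb (1976) therefore gives

$$\operatorname{var}\{h(\theta)\}\le E\sum_{d,k}v_k(\partial h/\partial\theta_{dk})^2 .$$

Here $\max_k v_k/r_n\le C/(DK)$. Let $e$ and $e'$ be independent posterior draws of $r_n^{-1/2}(m-\bar m)$. Applying the inequality to linear and quadratic functions yields

$$\xi\le C,\qquad\operatorname{var}(\|e\|^2)+E\langle e,e'\rangle^2\le C/(DK),\qquad E\{e_d(x)^4\}\le CD^{-2}.$$

For fixed $e$, termwise normal replacement gives

$$\left|E_X\exp\{\mathrm iz^{\mathrm T}e(X)\}-\exp\{-z^{\mathrm T}\Gamma(e)z/2\}\right|\le C|z|^3\sum_d\int|e_d|^3 .$$

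The right side has posterior mean $O(D^{-1/2})$, and $\Gamma(e)=\|e\|^2\{I+O(\varsigma_{\delta K})\}$. Apply this to $e$ and to $e-e'$. The characteristic function $\hat\nu_X(z)$ then has mean $e^{-\xi|z|^2/2}+o(1)$ and mean squared modulus $e^{-\xi|z|^2}+o(1)$. By Plancherel's theorem, $\nu_X*\gamma_{u/2}-\gamma_{\xi+u/2}\to0$ in $L_2$, in mean square over $X$. Since $\xi\le C$, the total variation distance $\epsilon_X$ between these densities tends to zero in probability.

We next convert this into a relative bound on Fisher information. Write

$$\gamma_{\xi+u/2}=\nu_1+\nu_2,\qquad\nu_X*\gamma_{u/2}=\nu_1+\nu_3,$$

with nonnegative measures, where $\nu_2$ and $\nu_3$ have mass $\epsilon_X$. Put $g_0=f_**\gamma_{u/2}$, $q_l=g_0*\nu_l$ and $q=q_1+q_2$. Then $\mathrm{FI}(q)=r_n\mathcal J\{(\xi+u)r_n\}\le C\iota$.

The functionals $\int|\nabla q|^k/q^{k-1}$ $(k=2,4)$ are convex, homogeneous and translation invariant. Lemma A1 applied to $g_0$ gives

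$$\mathrm{FI}(q_1+q_3)\le\mathrm{FI}(q_1)+C\epsilon_X\iota,\quad\mathrm{FI}(q_2)\le C\epsilon_X\iota,\quad\int|\nabla q_1|^4/q_1^3\le C\iota .$$

Fix $M'$ and let $\mathcal E=\{|\nabla\log q|\le M'\}$. For $y\in\mathcal E$, log-concavity gives $g_0(y-z)\le Cq(y-z)\le Cq(y)e^{M'|z|}$. Since $\nu_2\le\gamma_{\xi+u/2}$, it follows that $q_2\le C_{M'}\epsilon_X^{1/2}q$ on $\mathcal E$. Therefore

$$\int_{\mathcal E}|\nabla q_1|^2/q_1\le\{1+o_p(1)\}\{\mathrm{FI}(q)^{1/2}+\mathrm{FI}(q_2)^{1/2}\}^2=\mathrm{FI}(q)+o_p(\iota).$$

Off $\mathcal E$, the Cauchy–Schwarz and Markov inequalities bound the integral by $(C\iota)^{1/2}(\int_{\mathcal E^c}q)^{1/2}\le C\iota/M'$. Finally, $\mathrm{FI}(f_**\nu_X*\gamma_u)\le\iota/u$ always. Take expectations and let $M'\to\infty$. ∎

### A.6. Proof of the lower bounds

Lemma A4 needs $u>0$, so the van Trees inequality cannot be applied directly. We use a finite-difference entropy version of it, on a group of components. For other entropic versions, see Aras et al. (2019).

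Fix a small $\eta<\delta$, and put $\tau=\eta^2$ and $l_0=\lfloor\delta/\eta\rfloor$. For $0\le l\le l_0$, model $l$ has $n-l$ subjects and $D_l=D-l\lfloor\eta D\rfloor$ components, with the prior above. Let $\xi_lr_n$ be its total posterior variance. Put

$$\Lambda=\sum_k\lambda_k,\qquad\alpha=\sum_k\lambda_k^2/\Lambda,\qquad u_k=\tau\lambda_k^2/n_* .$$

In model $l<l_0$, choose a set $\mathcal G$ of $\lfloor\eta D\rfloor$ components. Let $\zeta_{dk}\sim N(0,u_k)$ $(d\in\mathcal G)$ be independent of each other and of everything else, and put $\theta'=\theta_{\mathcal G}+\zeta$. The chain rule gives

$$\mathrm{MI}(\zeta;\theta'\mid Y,X)=\mathrm{MI}(\zeta;\theta')+\mathrm{MI}(\zeta;Y\mid\theta',X).\tag{A9}$$

We bound the three terms in turn.

Let $s_{dk}$ be the posterior variances, and $S_{\mathcal G}$ their sum over $k$ and $d\in\mathcal G$. Predicting $\zeta_{dk}$ linearly from $\theta'_{dk}$, given the data, shows that twice the left side of (A9) is at least

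$$E\sum_{d,k}\log\Big(1+\frac{u_k}{s_{dk}}\Big)\ge E\sum_{d,k}\frac{u_k}{s_{dk}+u_k}\ge\tau|\mathcal G|\Lambda\,E\Big(\frac{n_*S_{\mathcal G}}{|\mathcal G|\Lambda}+\tau\Big)^{-1}.$$

The last step uses the Cauchy–Schwarz inequality. By exchangeability, the last expectation is the same for every $\mathcal G$ of this size. Jensen's inequality therefore lets us replace $S_{\mathcal G}/|\mathcal G|$ by $\xi_lr_n/D_l$. For large $n$, $D_l\Lambda\ge(1-4\delta)n_*r_n$. With $y_l=E\{(\xi_l+\tau)^{-1}\}$, we obtain

$$2\,\mathrm{MI}(\zeta;\theta'\mid Y,X)\ge(1-4\delta)\tau|\mathcal G|\Lambda\,y_l.\tag{A10}$$

Next,

$$2\,\mathrm{MI}(\zeta;\theta')\le|\mathcal G|\sum_ku_k/v_k=\tau|\mathcal G|\Lambda(1-\alpha)/(1-\delta).\tag{A11}$$

For the last term, let $W$ be the response vector with the components in $\mathcal G$ subtracted. Condition throughout on the covariates outside $\mathcal G$. Then $W$ is log-concave and independent of the covariates in $\mathcal G$.

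Given $\theta'$, the vector $\zeta$ is normal with covariance at most $\operatorname{diag}(u_k)$. Hence the last term of (A9) is at most $E[\mathrm{ent}\{W+N(0,V)\}]-\mathrm{ent}(W)$. Here $V$ is the covariance of $(\sum_{d,k}\zeta_{dk}\varphi_k(X_{idj}))_{i,j}$ given the covariates in $\mathcal G$, and

$$E(V)\preceq\bar uI,\qquad\bar u=(1+J\varsigma_{\delta K})|\mathcal G|\sum_ku_k .$$

By the monotonicity and concavity following (A1), the term is at most

$$\mathrm{ent}(W+\bar u^{1/2}G)-\mathrm{ent}(W)=\mathrm{MI}(G;W+\bar u^{1/2}G)\le\sum_i\mathrm{MI}(G_i;W_i+\bar u^{1/2}G_i\mid W_{-i}).$$

Singular $V$ is handled by adding a vanishing multiple of $I$. The last inequality follows from the chain rule and the independence of the $G_i$.

The variables $W_{-i}$, with their covariates, form a data set from model $l+1$. Given them, $r_n^{-1/2}W_i$ has density $f_**\nu_X$, up to translation. By de Bruijn's identity, each summand equals

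$$\tfrac12\int_0^{\bar u/r_n}E\,\mathrm{FI}(f_**\nu_X*\gamma_u)\,du .$$

By Lemma A1(iii), the integrand is at most $r_n\mathcal J(ur_n)\le Cu^{-1/2}\iota$. Also $\bar u/r_n$ tends to a constant of order $\eta^3$. Lemma A4 and dominated convergence now give

$$2\,\mathrm{MI}(\zeta;Y\mid\theta',X)\le\tau|\mathcal G|\Lambda\{\alpha E\Upsilon(\xi_{l+1})+o(1)\},\qquad\Upsilon(\xi)=\frac1{\bar u}\int_0^{\bar u}\frac{\mathcal J(\xi r_n+u)}{\mathcal J(r_n)}\,du.\tag{A12}$$

We claim that, for small $\eta$,

$$\Upsilon(\xi)\le(1+\delta)/(\xi+\tau)+1\{\xi>1+\delta/2\}.\tag{A13}$$

For $\xi>1$ this follows from $\Upsilon\le1$. For $\eta\le\xi\le1$ it follows from $\Upsilon\le1/\xi$, by Lemma A1(ii). For $\xi<\eta$, Lemma A1(iii) gives $\Upsilon\le C\min(\xi^{-1/2},\eta^{-3/2})$, so $(\xi+\tau)\Upsilon\le C\eta^{1/2}\le1$.

Put $\pi_l=\operatorname{pr}(\xi_l>1+\delta/2)$. Combining (A9)–(A13),

$$y_l\le(1-5\delta)^{-1}\{1-\alpha+\alpha(1+\delta)y_{l+1}+\alpha\pi_{l+1}\}+o(1),\qquad y_{l_0}\le\eta^{-2}.\tag{A14}$$

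By (3), $\alpha\to a$ as $n\to\infty$ and then $\delta\to0$. So for small $\delta$, the coefficient of $y_{l+1}$ is bounded away from one from below. On iterating (A14), the contribution of $y_{l_0}$ vanishes as $\eta\to0$, because $l_0=\lfloor\delta/\eta\rfloor$. Also, by Jensen's inequality, the Bayes risk of each component in model 0 is

$$R\,E(\xi_0)\ge R(1/y_0-\tau).$$

*Proof of Theorem* 2. Use $\pi_l\le1$ in (A14). Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$. The resulting bound on $y_0$ is $1/(1-a)=2s+1$. ∎

*Proof of Theorem* 1. Apply (5) in model $l$, after simulating the missing covariates with zero effects. The loss of $l$ subjects changes $r_n$ by a factor $1+o(1)$, since $\iota$ is nondecreasing.

The posterior variance is at most the posterior expected loss of $\hat m$. So Jensen's inequality and (5) give $E(\xi_l-1)_+\to0$, and hence $\pi_l\to0$. The same passage to the limit in (A14) now bounds $y_0$ by one. This gives the lower bounds for one component and for their sum, which match (5). ∎

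### A.7. Proofs of the corollaries

*Proof of Corollary* 1. For $D=1$, use the prior of Appendix A.5. The Fisher information for each coefficient in its range is $n\mathcal J(0)\{1+o(1)\}$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk of that coefficient below by $\{1+o(1)\}/\{v_k^{-1}+n\mathcal J(0)\}$. Summing and letting $\delta\to0$ gives $\mathcal R_n(1)\ge\{1+o(1)\}\mathcal P\{n\mathcal J(0)\}$.

If $D=o(n^a)$, choose $D'\ge D$ with $n^{1/(2s+1)}\ll D'\ll n^a$. Here $K\asymp n^{1/(2s+1)}$, so Theorem 1 applies to $D'$, and $r_n\to0$. Monotonicity in $D$ gives the matching upper bound. If $D/n^a\to c>0$, the stated limit follows from Theorem 1 and Lemma A1(ii). Monotonicity along subsequences gives the necessity of $D=o(n^a)$. ∎

*Proof of Corollary* 2. Let the body have volume $v$, and put $h_r=vf_r$. Then $\Psi(r)=-v^{-1}\int h_r\log h_r$.

Consider a point at signed distance $zr^{1/2}$ from the boundary, counted as positive inside. Then $h_r\le\Phi(z)$ if $z\le0$, and $1-h_r\le\operatorname{pr}(|G|>z)$ if $z>0$. Along the normal at a smooth boundary point, $h_r\to\Phi(z)$ as $r\to0$. Integrating over parallel surfaces, dominated convergence gives $\Psi(r)\sim c_0\sigma r^{1/2}$. Since $\mathcal J=2\Psi'$ is monotone, $\mathcal J(r)\sim c_0\sigma r^{-1/2}$. Substitution into (2) and Theorem 1 prove (i).

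For (ii), by Theorem 2 and monotonicity in $D$, it suffices to show that $\mathcal R_n(1)=O(n^{-2s/(s+1)})$. Use the first visit only, and divide $[0,1]$ into bins of width $w\asymp n^{-1/(s+1)}$. In bin $l$, let $q_l$ be the best uniform approximation to $m_1$ by a polynomial of degree less than $\lceil s\rceil$, with error $b_l$. Then $w\sum_lb_l^2\le Cw^{2s}$ (Dupont & Scott, 1980).

Let $\hat q_l$ be a polynomial of the same degree that minimizes the largest absolute residual in the bin. Every observation in the bin satisfies $|\epsilon+(q_l-\hat q_l)(X)|\le1+2b_l$. Divide the bin into a sufficiently large fixed number of equal parts. By equivalence of norms on polynomials, on one of these parts $q_l-\hat q_l$ has constant sign and at least half its maximal modulus.

Hence $\|q_l-\hat q_l\|_\infty\le4b_l+2x$, provided that every part contains an error above $1-x$ and one below $x-1$. For $x\le1$, this proviso fails with probability at most $Ce^{-cnwx}$. After truncating the estimator at the uniform bound of $\mathcal W$, its risk is at most

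$$C\{w^{2s}+(nw)^{-2}\}=O(n^{-2s/(s+1)}).\qquad∎$$
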